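# On Thinning and the Reliability of the Raftery–Lewis Diagnostic

Claude

*Autonomous unpublished manuscript*

**Abstract**

The diagnostic of Raftery and Lewis (1992) reduces MCMC output to the indicator of a quantile, thins it until BIC accepts a two-state Markov chain, and reads a burn-in and a run length from the fitted chain. Brooks and Roberts (1999) showed that, without thinning, the fitted chain can converge much faster than the sampler. We ask how much of this error the thinning step removes. We treat stationary reversible samplers with non-negative spectrum and a spectral gap, and a non-random threshold with fixed probability $q$.

For a pilot run of length $n$ and relaxation time at most $T$, the worst-case factor by which the run length is underestimated is asymptotically $1+T\sqrt{2\log n/\{nq(1-q)\}}$, whenever this is bounded. The run length is therefore uniformly safe precisely when $n/\log n\gg T^2$. No method which is correct on nearly independent output is uniformly safe when $n=O(T^2)$.

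For a fixed sampler, the estimated convergence rate is consistent for the decay rate of the indicator's autocorrelations. For the independence sampler with bounded weights this is the true convergence rate, whichever quantile is used. However, unless the indicator is itself Markov, the reported dependence factor diverges like $\log n$.

**Keywords**: Markov chain Monte Carlo; Convergence Diagnosis; Thinning; BIC; Independence Sampler

## 1 Introduction

The method of Raftery and Lewis (1992) is a standard way of deciding how long to run a Markov chain Monte Carlo (MCMC) sampler. It records only whether a functional lies below a given quantile, and treats the resulting binary sequence as a Markov chain.

Brooks and Roberts (1999) compared the convergence rate of this reduced chain with that of the sampler. They found that it can be far too small, and proved that for the independence sampler it becomes exact at an extreme quantile of the importance weight. Their calculations use every iteration. The method itself first thins the output, by an amount which is chosen from the data in order to make the Markov approximation adequate. The test which makes this choice looks at only three consecutive values, so it is not obvious that it offers any protection against long memory. To our knowledge, its effect has not been analysed.

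There is related theory for other procedures. Geyer (1992), Doss *et al* (2014) and Berg and Song (2023) give conservative or consistent estimates of Monte Carlo error for a fixed chain. Hsu *et al* (2019) estimate the relaxation time from the whole trajectory of a finite chain, with a sample size which depends on the smallest stationary probability. Talata (2013) shows that estimated Markov orders can diverge logarithmically for processes with infinite memory. Brown (2026) shows that a variance-ratio diagnostic can validate inaccurate runs of the independence sampler.

In this paper we analyse the Raftery–Lewis method with its thinning step included, for reversible samplers with non-negative spectrum. Section 3 bounds the error in the run length, uniformly over samplers and state spaces. Section 4 finds the limiting behaviour for a fixed sampler, and shows that for the independence sampler no special quantile is needed. Section 5 shows that the bound of Section 3 is sharp, and that the pilot length it requires is optimal up to a logarithm.

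## 2 The Method with Thinning

Let $X^1,\dots,X^n$ be a stationary pilot run of a Markov chain on a Polish space, with kernel $P$ and stationary distribution $\pi$. We call the sampler *positive* if $P$ is reversible and non-negative definite on $L^2(\pi)$. Examples are the independence sampler, the random scan Gibbs sampler, either marginal chain of a two-block Gibbs sampler, and random walk Metropolis with normal increments. The convergence rate $\rho$ is the norm of $P$ on functions of mean zero. We assume that $\rho<1$, and call $1/(1-\rho)$ the relaxation time.

Take a functional $\theta$ and a non-random threshold $u$, and put
$$Z^t=I_{(\theta(X^t)\le u)},\qquad q=\mathbb P(Z^t=1)\in(0,1),\qquad \sigma^2=q(1-q).$$
The thinned sequence $Z^1,Z^{1+s},Z^{1+2s},\dots$ contains $m_s=\lceil n/s\rceil-2$ consecutive triples. Let $N_{ijk}$ count those equal to $(i,j,k)$, and let a dot denote summation. The likelihood ratio statistic for a first-order against a second-order chain is
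$$G_s^2=2\sum_{i,j,k}N_{ijk}\log\frac{N_{ijk}N_{\cdot j\cdot}}{N_{ij\cdot}N_{\cdot jk}},$$
and the method selects the first thinning which BIC accepts,
$$\hat s=\min\{s:G_s^2<2\log m_s\}.$$

At that thinning it estimates the transition probabilities by $\hat\alpha=N_{\cdot01}/N_{\cdot0\cdot}$ and $\hat\beta=N_{\cdot10}/N_{\cdot1\cdot}$, where for convenience we omit the first transition. With $\hat r=1-\hat\alpha-\hat\beta$, the estimated rate per iteration and the *dependence factor* are
$$\hat\rho=|\hat r|^{1/\hat s}\qquad\text{and}\qquad \hat I=\hat s\,\frac{1+\hat r}{1-\hat r}.$$
The recommended run length is $\hat I$ times that needed under independent sampling, apart from rounding and the replacement of $q$ by its fitted value. For a tolerance $\epsilon_0$, the recommended burn-in is $\hat n_0=k\hat s$, where $k\geq1$ is the least integer with
$$|\hat r|^k\max(\hat\alpha,\hat\beta)/(\hat\alpha+\hat\beta)\le\epsilon_0 .$$
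In all of our results these quantities are well defined with probability tending to one.

We now describe what they ought to be. For a positive sampler, the spectral theorem gives a probability measure $\mu$ on $[0,\rho]$ such that
$$r_s=\operatorname{corr}(Z^1,Z^{1+s})=\int z^s\,\mu(dz).$$
The reduced chain at thinning $s$ has $\alpha=q(1-r_s)$, $\beta=(1-q)(1-r_s)$ and convergence rate $r_s$. Thus the quantity studied by Brooks and Roberts is $r_1$. Put
$$\tau_s=1+2\sum_{k\ge1}r_{ks}=\int\frac{1+z^s}{1-z^s}\,\mu(dz),\qquad \tau_s^\circ=\frac{1+r_s}{1-r_s}.$$
The average of every $s$th indicator from $N$ iterations has asymptotic variance $\sigma^2s\tau_s/N$. So the correct dependence factor is $s\tau_s$, and the Markov approximation replaces it by $s\tau_s^\circ$. Jensen's inequality and $\tanh(sy)\le s\tanh y$, for $y\ge0$, give respectively
$$\tau_s^\circ\le\tau_s\qquad\text{and}\qquad\tau_1\le s\tau_s.\tag{1}$$
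Finally, the largest difference between $\mathbb P(Z^{1+t}=i\mid Z^1=j)$ and its limit is $\max(q,1-q)\,r_t$. This is what the burn-in is meant to bring below $\epsilon_0$.

## 3 A General Result for the Run Length

In this section the sampler, its state space, $\theta$ and $u$ may all change with $n$. Only $q$ is fixed.

**Theorem 3.1** *For each $n$, take a stationary pilot run of length $n$ from a positive sampler with relaxation time at most $T_n$. Suppose that*
$$T_n\sqrt{\frac{2\log n}{nq(1-q)}}\longrightarrow\kappa\tag{2}$$
*with $\kappa<\infty$. Then*
$$1-o_p(1)\le\frac{\hat s\,\tau_{\hat s}}{\hat I}\le1+\kappa+o_p(1),$$
*and in particular $\tau_1/\hat I\le1+\kappa+o_p(1)$. If $\kappa=0$, then also $\sup_{k\ge1}|r_{k\hat s}-\hat r^k|\to0$ in probability, and $\max(q,1-q)\,r_{\hat n_0}\le\epsilon_0+o_p(1)$.*

We first prove two lemmas about a single thinning. They are stated for $s=1$, with $m=m_1$, $G^2=G_1^2$ and any upper bound $T$ on the relaxation time, and will then be applied to $P^s$.

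Write $\delta=1-r_1$, so that $1/T\le\delta\le1$. Let $\pi_0=1-q$, $\pi_1=q$, $a_0=q\delta$ and $a_1=(1-q)\delta$. Let $p(x)$ be the probability that one step from $x$ changes the value of $Z$, and let $a(x)=a_j$ when $Z(x)=j$. Then $a=\mathbb E(p\mid Z)$, and
$$g=p-a$$
measures the failure of the Markov approximation. Burke and Rosenblatt (1958) showed, for finite reversible chains, that $Z$ is Markov only if $g=0$. We need a quantitative form of this fact.

Put $R=\delta(\tau_1+1)/2=\delta\int(1-z)^{-1}\mu(dz)$. Then $1\le R\le\delta T$ and
$$\frac{\tau_1}{\tau_1^\circ}=1+\frac{R-1}{1-\delta/2}.\tag{3}$$
We shall also use
$$d=\delta(1-\delta/2),\qquad \psi(v)=\frac{v}{\sqrt{d^2+v/3}},\qquad v_\eta=\sigma^{-2}\,\mathbb E\min(g^2,\eta^2).$$
The truncation at $\eta$ is needed because $\mathbb E g^2$ may be dominated by states which the pilot run never visits.

**Lemma 3.2** *For all $\eta>0$ and $M\ge1$,*
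$$\Big(1-\frac1{4M}\Big)R\le1+(1-\delta/2)\,T\psi(v_\eta)+\frac{6MTv_\eta}{\eta^2}.$$

Without truncation, this is a two-moment bound of Gauss–Radau type; see Golub and Meurant (2010).

**Proof**: Write $v=v_\eta$, $f=Z-q$ and $\tilde g=(1-2Z)g$, so that $(I-P)f=\delta f-\tilde g$. If $v=0$ then $f$ is an eigenfunction and $R=1$, so assume that $v>0$. Let
$$\mathcal E(h,k)=\langle h,(I-P)k\rangle=\tfrac12\mathbb E\big[\{h(X^2)-h(X^1)\}\{k(X^2)-k(X^1)\}\big].$$
Let $U$ be the mean-zero solution of $(I-P)U=f$. Then $R=\delta\langle f,U\rangle/\sigma^2$ and $\|U\|^2\le T\langle f,U\rangle$.

Let $W$ be $U$ clipped to $[-MT,MT]$, and put $R'=\delta\langle f,W\rangle/\sigma^2$. Clipping is a non-decreasing contraction, so
$$\mathcal E(W,W)\le\mathcal E(U,W)=\langle f,W\rangle\le\mathcal E(U,U).$$
Since also $|f|\le1$ and $|U-W|\le U^2/(4MT)$, we have $(1-\frac1{4M})R\le R'\le R$.

The function $k=\delta(W-\mathbb EW)-R'f$ is orthogonal to $1$ and to $f$, and $|k|\le3M\delta T$. Put $\gamma=\langle\tilde g,k\rangle/(\delta\sigma^2)$. Then $\mathcal E(f,k+\gamma f)=0$, and
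$$\delta(W-\mathbb EW)=(k+\gamma f)+(R'-\gamma)f.$$
Using $\mathcal E(f,f)=\delta\sigma^2$, and the spectral gap for $k+\gamma f$, we obtain
$$R'\ge\frac{\delta\,\mathcal E(W,W)}{\sigma^2}\ge\frac{\|k\|^2/\sigma^2+\gamma^2}{\delta T}+(R'-\gamma)^2.\tag{4}$$

Now $|g|\le1$ and $\pi(|g|>\eta)\le\sigma^2v/\eta^2$. Splitting $\langle\tilde g,k\rangle$ according to whether $|g|\le\eta$ gives
$$\gamma\le\frac{\sqrt v\,\|k\|}{\delta\sigma}+b,\qquad\text{where } b=\frac{3MTv}{\eta^2}.$$
With $\gamma'=(\gamma-b)_+$ and $D=T\delta v/(\delta^2+v)$, it follows from (4) that $R'\ge\gamma'^2/D+(R'-\gamma)^2$. By the Cauchy–Schwarz inequality,
$$R'-b\le\gamma'+(R'-\gamma)\le\sqrt{(1+D)R'},$$
and hence $R'\le1+D+2b$. Lastly, $d\ge\delta/2$ implies that $d^2(1+v/\delta^2)^2\ge d^2+v/3$, which is the inequality $D\le(1-\delta/2)T\psi(v)$. □

**Lemma 3.3** *There is a constant $C$, depending only on $q$, with the following property. Let $0<\epsilon\le1/C$, $\eta^2=\delta/\sqrt\epsilon$ and $\Gamma=T\sqrt{G^2/(m\sigma^2)}$. Outside an event of probability at most $C\exp(-\epsilon^2m/T^2)$, the estimates at thinning one satisfy*
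$$|\hat\alpha-a_0|+|\hat\beta-a_1|\le C\epsilon\delta\qquad\text{and}\qquad T\psi(v_\eta)\le(1+C\epsilon)\Gamma+C\sqrt\epsilon .$$

**Proof**: A bar will denote an average over $t=2,\dots,m+1$, and $C$ may change from line to line. Put $L=\epsilon^2m/T^2$. We use two inequalities, each a bounded number of times.

The first is the Bernstein inequality of Paulin (2015) for stationary reversible chains. It states that, if $|h-\mathbb Eh|\le b$, then
$$\mathbb P(m|\bar h-\mathbb Eh|\ge y)\le2\exp\Big\{-\frac{y^2}{T(4m\operatorname{var}h+10by)}\Big\}.$$
Thus, except with probability $2e^{-L}$,
$$|\bar h-\mathbb Eh|\le2\epsilon\sqrt{\operatorname{var}(h)/T}+10b\epsilon^2/T.\tag{5}$$
For the second, let $|\Delta_t|\le1$ be martingale differences whose conditional variances are at most $c_t$, and let $0<\xi\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the usual exponential supermartingale shows that, except with probability $2e^{-L}$,
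$$|\bar\Delta|\le\xi\bar c+\epsilon^2/(\xi T^2).\tag{6}$$

Let $F_t^\pm=I_{(Z^{t\pm1}\ne Z^t)}$. Given the path up to time $t$, the variable $F_t^+$ is Bernoulli with mean $p(X^t)$. By reversibility, the same is true of $F_t^-$ given the path from time $t$ onwards. We may therefore use martingales in both directions of time, as in Lyons and Zheng (1988).

Write $1_j=I_{(Z=j)}$ and $\hat\pi_j=\overline{1_j}$. Among the times with $Z^t=j$, let $\hat a_j^\pm$ be the mean of $F^\pm$, and let $\hat V_j$ be the empirical covariance of $F^-$ and $F^+$. Note that $\hat\alpha=\hat a_0^+$ and $\hat\beta=\hat a_1^+$.

*The means.* We have $\mathbb Eg^2\le\mathbb Ep\le\delta$, so (5) gives
$$|\hat\pi_j-\pi_j|\le C\epsilon,\qquad|\overline{1_jg}|\le C\epsilon\sqrt{\delta/T}.$$
In particular $\bar p\le C\delta$. Apply (6) to $1_j(F^\pm-p)$, with $c_t=p(X^t)$ and $\xi=\epsilon/\sqrt{\delta T}$. Combining the bounds,
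$$|\hat a_j^\pm-a_j|\le C\epsilon\sqrt{\delta/T}\le C\epsilon\delta,\tag{7}$$
which proves the first assertion.

*The covariances.* We have the identities
$$\hat\pi_j\hat V_j=\overline{1_j(F^--a)(F^+-a)}-\hat\pi_j(\hat a_j^--a_j)(\hat a_j^+-a_j),\tag{8}$$
$$(F^--a)(F^+-a)=g^2+g(F^--p)+(F^--a)(F^+-p).\tag{9}$$
The second term on the right of (9) is a backward martingale difference, with conditional variance at most $g^2$. The third is a forward martingale difference, with conditional variance at most $c=(F^--a)^2p$.

In the backward direction, $c\in[0,1]$ has conditional mean $p\{p(1-p)+g^2\}\le3g^2+2\delta^2$, which also bounds its conditional variance. So (6) with $\xi=1$ gives $\bar c\le6\overline{g^2}+5\delta^2$. Taking $\xi=\epsilon/(\delta T)$ in (6), the averages of the two martingale terms in (9) now total at most $7\epsilon\overline{g^2}+7\epsilon\delta/T$ in absolute value.

Next, (5) with $h=\min(g^2,\eta^2)$ gives
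$$\overline{g^2}\ge(1-\epsilon)\sigma^2v_\eta-11\epsilon\eta^2/T.$$
Put $\hat v=\sigma^{-2}\sum_j\hat\pi_j(\hat V_j)_+$. Summing (8) over $j$ and using (7), we conclude that
$$v_\eta\le(1+C\epsilon)\hat v+C\sqrt\epsilon\,\delta/T.\tag{10}$$

*The test statistic.* We have $G^2/m=2\sum_j\hat\pi_jJ_j$, where $J_j$ is the mutual information in the empirical table of $(F^-,F^+)$ given $Z=j$. Each cell of this table differs by $\pm\hat V_j$ from its value $o$ under independence. If $o'$ is the corresponding value for the opposite cell, then
$$oo'=S_j:=\hat a_j^-(1-\hat a_j^-)\,\hat a_j^+(1-\hat a_j^+).$$
Recall that $(1+y)\log(1+y)-y\ge y^2/(2+2y/3)$ for $y\ge-1$. When $\hat V_j\ge0$ this gives
$$2J_j\ge\sum_{\text{cells}}\frac{\hat V_j^2}{o+\hat V_j/3}\ge\sum_{\text{cells}}\frac{o'\hat V_j^2}{S_j+\hat V_j/3}=\frac{\hat V_j^2}{S_j+\hat V_j/3}.$$
A direct calculation shows that
$$\sum_j\pi_ja_j^2(1-a_j)^2=\sigma^2\delta^2\big\{(1-\delta/2)^2-(1-4\sigma^2)\,\delta\,(1-3\delta/4)\big\}\le\sigma^2d^2,$$
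so by (7), $\sum_j\hat\pi_jS_j\le(1+C\epsilon)\sigma^2d^2$. The Cauchy–Schwarz inequality now yields
$$\frac{G^2}m\ge\frac{\sigma^4\hat v^2}{\sum_j\hat\pi_jS_j+\sigma^2\hat v/3}\ge\frac{\sigma^2\psi(\hat v)^2}{1+C\epsilon}.\tag{11}$$

The function $\psi$ is increasing, while $\psi(v)/v$ is decreasing and at most $2/\delta$. Hence $\psi(Av+v')\le A\psi(v)+2v'/\delta$ for $A\ge1$. The second assertion follows from (10) and (11). □

**Proof of Theorem 3.1**: Let $s_+=\lceil2T_n\log n\rceil$. By (2), $n/T_n^2\to\infty$, and $n/s_+\ge n^{1/3}$ for large $n$.

Couple the indicators at thinning $s_+$, one at a time, with independent Bernoulli variables. The coupling fails with probability at most
$$n\,\mathbb E|P^{s_+}(Z-q)|\le n\rho^{s_+}\le1/n.$$
For independent variables $G^2$ is bounded in probability (Anderson and Goodman, 1957). Hence
$$\mathbb P(\hat s\le s_+)\to1.\tag{12}$$

The kernel $P^s$ is positive. Since $\rho^s\le1/(1+s/T_n)$, its relaxation time is at most $T^{(s)}=1+T_n/s$. For $s\le s_+$ and large $n$,
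$$m_s/(T^{(s)})^2\ge\tfrac18\min(ns/T_n^2,\;n/s_+).$$
Fix a small $\epsilon$. The exceptional probabilities in Lemma 3.3, summed over $s\le s_+$, then tend to zero. We may therefore assume that the conclusions of the lemma hold at $s=\hat s$, and from now on $\delta$, $R$, $v_\eta$, $\Gamma$ and $T=T^{(s)}$ refer to that thinning.

Because BIC accepts, and $m_s\sim n/s$ uniformly for $s\le s_+$,
$$\Gamma\le(1+o(1))\Big(\sqrt s+\frac{T_n}{\sqrt s}\Big)\sqrt{\frac{2\log n}{n\sigma^2}}\le\kappa+o(1).$$
Put $y=Tv_\eta/\delta$. Since $1/T\le\delta$, we have $T\psi(v_\eta)\ge y/\sqrt{1+y}$, so Lemma 3.3 bounds $y$ in terms of $q$ and $\kappa$. Take $M=\epsilon^{-1/4}$ in Lemma 3.2, whose last term becomes $6\epsilon^{1/4}y$. With (1) and (3), this gives
$$1\le\tau_s/\tau_s^\circ\le1+\kappa+C'\epsilon^{1/4}+o(1),$$
where $C'$ depends only on $q$ and $\kappa$. Lemma 3.3 also gives $\hat I=s\tau_s^\circ(1+O(\epsilon))$. As $\epsilon$ is arbitrary, the first assertion follows, and (1) gives the bound for $\tau_1$.

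If $\kappa=0$, then $R\to1$ in probability. For $y,y'\in(0,1]$ and $k\ge1$, the mean value theorem gives
$$|(1-y)^k-(1-y')^k|\le|y-y'|/\min(y,y').\tag{13}$$
Under $\mu$, the variable $Y=(1-z^s)/\delta$ has $\mathbb EY=1$ and $\mathbb EY^{-1}=R$. So
$$|r_{ks}-r_s^k|\le\mathbb E\frac{|Y-1|}{\min(Y,1)}\le\Big\{\mathbb E\frac{(Y-1)^2}{Y}\;\mathbb E\max(Y,Y^{-1})\Big\}^{1/2}\le\sqrt{R^2-1}.$$
We also know that $(1-\hat r)/\delta\to1$. If $\hat r\ge0$, then (13) shows that $\hat r^k-r_s^k\to0$ uniformly in $k$. If $\hat r<0$, the same holds because $\hat r$ and $r_s$ are both small. The statement about $\hat n_0$ follows, since $\max(\hat\alpha,\hat\beta)/(\hat\alpha+\hat\beta)\to\max(q,1-q)$. □

The reason that three consecutive values suffice can be seen in (9). Under reversibility, every source of memory contributes to the lag-two covariance through the square $g^2$, so different sources cannot cancel.

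## 4 A General Result for the Convergence Rate

We now fix the sampler. Let $\lambda=\lim r_s^{1/s}$, which is the largest point in the support of $\mu$. This is the rate at which the indicator forgets its initial value, and $r_1\le\lambda\le\rho$.

**Theorem 4.1** *For a fixed positive sampler with $\rho<1$, we have $\hat\rho\to\lambda$ in probability. If $(Z^t)$ is a Markov chain, then $\mathbb P(\hat s=1)\to1$. Otherwise $\lambda>0$, and*
$$\hat s=(1+o_p(1))\frac{\log n}{4\log(1/\lambda)},\qquad\hat I=(1+o_p(1))\,\hat s,$$
$$\frac{\log\hat\rho}{\log\lambda}=1+(4+o_p(1))\frac{\log(\lambda^{\hat s}/r_{\hat s})}{\log n},\tag{14}$$
*where $\lambda^s/r_s$ increases with $s$ to $1/\mu\{\lambda\}\in(1,\infty]$.*

**Proof**: Let $T=1/(1-\rho)$, $s_+=\lceil2T\log n\rceil$ and $L=\sqrt{\log n}$.

Condition a function of three consecutive states first on the earlier two, and then on the middle one. This expresses it as the sum of a forward martingale difference, a backward martingale difference and a function of the middle state. Apply (5) and (6) with $\epsilon=\xi=T\sqrt{L/m_s}$. Since $s_+e^{-L}\to0$, we find that, with probability tending to one, every triple frequency at every thinning $s\le s_+$ is within $C\sqrt{L/m_s}$ of its mean. Constants may now depend on the sampler. We work on this event, and by (12) we may also assume that $\hat s\le s_+$.

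At thinning $s$, the population value of $\hat V_j$ is $V_j=\mathbb E(g^2\mid Z=j)\ge0$, and
$$\sum_j\pi_jV_j=\|(P^s-r_s)(Z-q)\|^2=\sigma^2(r_{2s}-r_s^2).$$
The margins of the two tables are bounded away from zero and one, so $J_j$ lies between two positive multiples of $\hat V_j^2$. Therefore, for some $c>0$,
$$c(r_{2s}-r_s^2)-C\sqrt{L/m_s}\le\sqrt{G_s^2/m_s}\le C(r_{2s}-r_s^2)+C\sqrt{L/m_s}.\tag{15}$$

If $(Z^t)$ is Markov, then $r_2=r_1^2$ and $G_1^2=O(L)$. Hence $\hat s=1$ and $\hat\rho\to r_1=\lambda$.

Otherwise $g\ne0$ at thinning one, so $\mu$ is not a point mass, and $r_s^2<r_{2s}$ for every $s$. Choose $\lambda'<\lambda$ with $\mu[0,\lambda']>0$. Then
$$r_s\le\lambda'^s+\{\mu(\lambda',\lambda]\,r_{2s}\}^{1/2},$$
so that $\limsup r_s^2/r_{2s}<1$. We may thus replace $r_{2s}-r_s^2$ by $r_{2s}$ in (15).

Acceptance at $\hat s$ gives $r_{2\hat s}\le n^{-1/2+o(1)}$, and so $\hat s\to\infty$. Since $L=o(\log n)$, rejection at $\hat s-1$ gives $r_{2\hat s-2}\ge n^{-1/2}$ for large $n$. As $\log r_s\sim s\log\lambda$, the formula for $\hat s$ follows.

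Consequently $r_{\hat s}=n^{-1/4+o(1)}$, whereas $|\hat r-r_{\hat s}|\le n^{-1/2+o(1)}$. So $\hat r\to0$ and $\hat r/r_{\hat s}\to1$. The first of these gives the formula for $\hat I$. The second gives
$$\hat s\log\hat\rho=\hat s\log\lambda-\log(\lambda^{\hat s}/r_{\hat s})+o(1),$$
which implies both $\hat\rho\to\lambda$ and (14). Finally, $r_s/\lambda^s=\int(z/\lambda)^s\mu(dz)$ decreases to $\mu\{\lambda\}<1$. □

The test stops when the correlation at lag $2s$ sinks to the noise level, roughly $n^{-1/2}$. At that point the correlation at lag $s$ is still about $n^{-1/4}$, and can be estimated with small relative error.

In general $\lambda$ may be less than $\rho$, for instance if $\theta$ ignores a slow, independently evolving coordinate. This cannot happen for the independence sampler. Let $w$ be the ratio of the target density to the proposal density, and let $w^*$ be its essential supremum. Then $\rho=1-1/w^*$ (Liu, 1996).

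**Theorem 4.2** *For an independence sampler with $w^*<\infty$, every functional $\theta$ and every threshold with $0<q<1$ give $\lambda=\rho$. Hence $\hat\rho\to1-1/w^*$ in probability.*

**Proof**: Accepted moves from $x$ have kernel $\pi(dx')/\max\{w(x),w(x')\}$, so
$$\mathcal E(h,h)=\frac12\iint\frac{\{h(x)-h(x')\}^2}{\max\{w(x),w(x')\}}\,\pi(dx)\pi(dx').\tag{16}$$
Fix $0<y<w^*$. Let $\mathcal H_y$ consist of the mean-zero functions which vanish on $\{w>y\}$. If $h\in\mathcal H_y$ and $w(x)>y$, then $Ph(x)=\mathbb Eh/w(x)=0$. So $\mathcal H_y$ is invariant under $P$.

Its orthogonal complement $\mathcal K_y$ among the mean-zero functions is therefore invariant too. Functions in $\mathcal K_y$ are constant on $\{w\le y\}$, so by (16) the spectrum of $P$ on $\mathcal K_y$ lies in $[1-1/y,\rho]$.

The projection $f_y$ of $Z-q$ on $\mathcal K_y$ agrees with $Z-q$ on $\{w>y\}$. It is non-zero, because $Z-q$ never vanishes. Hence $\lambda\ge1-1/y$, and we let $y$ increase to $w^*$. □

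Thus, once the thinning step is included, the true rate is recovered without re-ordering the state space and without passing to an extreme quantile.

## 5 Examples

### 5.1 A Proposal with Thin Tails

Let $\pi$ be uniform on $[0,1]$, with $\theta(x)=x$ and $u=q$. For $0<h<1$, let
$$H=[0,qh]\cup[1-(1-q)h,1].$$
We use an independence sampler whose proposal density is $1/T$ on $H$ and $b$ on $[0,1]\setminus H$, where $1/T<b\le1$. The remaining proposal mass lies outside $[0,1]$ and is rejected. Here $w^*=T$, so the relaxation time is $T$.

The acceptance probability is $1/T$ on $H$, and $b'=b(1-h)+h/T$ elsewhere. Under $\pi$, membership of $H$ is independent of $Z$, so the restrictions of $Z-q$ to $H$ and to its complement are eigenfunctions. Hence $\mu$ has mass $h$ at $1-1/T$ and mass $1-h$ at $1-b'$, and
$$\tau_1=2hT+\frac{2(1-h)}{b'}-1,\qquad V_j=(a_j/\delta)^2\,h(1-h)(b'-1/T)^2.\tag{17}$$

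To compare the method with others, let $\tilde I$ be any positive function of $X^1,\dots,X^n$. Call it *calibrated* if $\tilde I\to1$ in probability for every sequence of samplers which hold their current state with a constant probability $h_n\to0$, and otherwise draw afresh from their target.

**Theorem 5.1** *(i) Suppose that (2) holds with $0<\kappa\le\infty$, and let $0<\kappa'<\kappa$. There are independence samplers with relaxation times at most $T_n$ for which*
$$\mathbb P(\hat s=1\text{ and }\tau_1/\hat I>1+\kappa')\to1.$$

*(ii) Suppose that $n=O(T_n^2)$, and let $K>0$. There are independence samplers with relaxation times $T_n$ for which every calibrated estimator satisfies $\liminf\mathbb P(\tau_1/\tilde I>K)>0$.*

**Proof**: (i) By reducing $T=T_n$ we may assume that $\kappa<\infty$. Fix $b\in(0,1)$ with $\kappa'<(1-b)\kappa$, and take $h=\kappa'/(bT)$. Then $\delta\to b$ and, by (17),
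$$\tau_1/\tau_1^\circ\to1+\frac{\kappa'}{1-b/2},\qquad V_j\sim ha_j^2.$$

The average of any function $k$ of the state has variance at most $2T\operatorname{var}(k)/m$. Since $\mathbb Eg^4\le\mathbb Eg^2=O(1/T)$, the averages of $1_jg$ and $1_jg^2$ are within $O_p(n^{-1/2})$ of their means. So are all averages of bounded martingale differences. Also $\hat\pi_j\to\pi_j$ in probability. Using (8) and (9), we obtain
$$\hat a_j^\pm=a_j+O_p(n^{-1/2}),\qquad\hat\pi_j\hat V_j=\pi_jV_j+O_p(n^{-1/2}).$$
As $V_j$ is of order $\sqrt{\log n/n}$, it follows that $\hat V_j/V_j\to1$ in probability.

Expanding $J_j$ to second order, and using $\sum_j\pi_ja_j^2=\sigma^2\delta^2$, gives
$$\frac{G_1^2}{2\log m_1}=(1+o_p(1))\frac{nh^2}{2\log n}\sum_j\frac{\pi_ja_j^2}{(1-a_j)^2}\le\frac{\kappa'^2}{(1-b)^2\kappa^2}+o_p(1).$$
The constant is less than one. So $\hat s=1$ with probability tending to one, and $\hat I/\tau_1^\circ\to1$ in probability.

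(ii) Take $b=1$ and $h=K/T$, so that $\tau_1\to1+2K$. From every state outside $H$, the chain enters $H$ with probability $h/T$. The pilot run therefore avoids $H$ with probability $(1-h)(1-K/T^2)^{n-1}$, which is bounded away from zero.

Conditionally on this event, the run is a stationary chain with uniform target on $[0,1]\setminus H$. It draws afresh with probability $(1-h)/(1-h/T)\to1$, and otherwise holds. So $\tilde I\to1$ in conditional probability. □

Thus the factor $1+\kappa$ in Theorem 3.1 cannot be reduced, for any $q$. The calculation in (i), with $g=0$, shows that $\hat I$ is itself calibrated. As $T\to\infty$ it is uniformly safe, in the sense that $\tau_1/\hat I\le1+o_p(1)$ for all positive samplers, exactly when $n\gg T^2\log T$. Every calibrated method needs $n\gg T^2$, even if it sees the whole of the output.

### 5.2 The Normal and Gamma Examples

Suppose that an independence sampler has $\pi(w>w^*-\epsilon)\asymp\epsilon^\nu$ as $\epsilon\to0$, for some $\nu>0$. In the normal example of Brooks and Roberts (1999) we have $\nu=1/2$, and in their Gamma example $\nu$ is the shape parameter.

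In the notation of Theorem 4.2, put $\epsilon=1/y-1/w^*$. By (16), the spectrum of $P$ on $\mathcal H_y$ lies in $[0,\rho-\epsilon\,\pi(w\le y)]$. So for small $\epsilon$,
$$\mu[\rho-\epsilon/2,\rho]\le\|f_y\|^2/\sigma^2\le\mu[\rho-\epsilon,\rho].$$
Since $\|f_y\|^2\asymp\pi(w>y)$, we have $\mu[\rho-\epsilon,\rho]\asymp\epsilon^\nu$, and hence $r_s\asymp\rho^ss^{-\nu}$. Then (14) becomes
$$\frac{\log\hat\rho}{\log\rho}=1+(4\nu+o_p(1))\frac{\log\log n}{\log n}.$$
The underestimation of $\rho$ therefore disappears, but very slowly. To first order it is the same at every quantile.

### 5.3 A Gibbs Sampler

Take one coordinate of the Gibbs sampler for a correlated bivariate normal target with standard margins, and let $\theta(x)=x$. This chain is a normal autoregression with coefficient $\rho$, and the eigenfunction for $\rho$ is $x$. So $\lambda=\rho$ and $\mu\{\rho\}=\varphi(u)^2/\sigma^2$, where $\varphi$ is the standard normal density.

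The error term in (14) is asymptotic to $4\log\{\sigma^2/\varphi(u)^2\}/\log n$. The numerator is about $1.8$ at the median, and about $7.9$ at $q=0.025$.

### 5.4 A Non-Reversible Chain

Form $(Z^t)$ by interleaving three independent copies of a stationary two-state chain with rate $r\in(0,1)$. Then $X^t=(Z^t,Z^{t+1},Z^{t+2})$ is an ergodic Markov chain on eight states.

Any three consecutive indicators are independent. So $G_1^2=O_p(1)$, and $\hat I\to1$ in probability. However, $\tau_1=(1+r)/(1-r)$ is arbitrarily large. Reversibility therefore cannot be dropped.

## 6 Discussion

For positive samplers, the thinning step turns the two-state approximation into a procedure with a guarantee. It makes the run length safe once $n\gg T^2\log T$, on any state space, and without knowledge of $T$. The logarithm comes only from BIC. If its threshold is replaced by any $\ell_n\to\infty$ with $\ell_n\le2\log n$, the proof of Theorem 3.1 goes through with $\ell_n$ in place of $2\log n$ in (2).

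The warning of Brooks and Roberts against the routine use of $q=0.025$ survives in a quantitative form. At a given absolute accuracy, the method's minimum pilot length is proportional to $q(1-q)$. By (2), the pilot length needed to control its worst-case relative error is, up to the logarithm, *inversely* proportional to $q(1-q)$.

The dependence factor also needs care. Values above 5 are commonly read as a sign of a poor sampler (Raftery and Lewis, 1996). By Theorem 4.1, every positive sampler with a spectral gap whose indicator is not Markov fails this check, with probability tending to one, as the pilot run grows. For long runs $\hat I$ measures the cost of discarding all but every $\hat s$th value, and it is not a consistent estimate of $\tau_1$.

Our results are asymptotic, and have three further restrictions. First, the threshold is non-random, whereas software usually takes a sample quantile. Secondly, we have not treated reversible samplers with negative spectrum. Thirdly, the pilot run is stationary, although by the Cauchy–Schwarz inequality Theorems 3.1, 4.1 and 4.2 extend to initial densities which are bounded in $L^2(\pi)$. In particular, the burn-in guarantee concerns the method's own criterion, in which the chain starts from $\pi$ restricted to one side of the threshold. It does not cover an arbitrary starting point.

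## References

Anderson, T. W. and L. A. Goodman (1957), Statistical Inference about Markov Chains. *Annals of Mathematical Statistics* **28**, 89–110

Berg, S. and H. Song (2023), Efficient Shape-Constrained Inference for the Autocovariance Sequence from a Reversible Markov Chain. *Annals of Statistics* **51**, 2440–2470

Brooks, S. P. and G. O. Roberts (1999), On Quantile Estimation and Markov Chain Monte Carlo Convergence. *Biometrika* **86**, 710–717

Brown, A. (2026), Convergence of Independence Metropolis-Hastings Algorithms in High Dimensions: Iteration Lengths, Cutoff Profiles, and Diagnostic Unreliability. arXiv:2610.34531

Burke, C. J. and M. Rosenblatt (1958), A Markovian Function of a Markov Chain. *Annals of Mathematical Statistics* **29**, 1112–1122

Doss, C. R., J. M. Flegal, G. L. Jones and R. C. Neath (2014), Markov Chain Monte Carlo Estimation of Quantiles. *Electronic Journal of Statistics* **8**, 2448–2478

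Geyer, C. J. (1992), Practical Markov Chain Monte Carlo. *Statistical Science* **7**, 473–483

Golub, G. H. and G. Meurant (2010), *Matrices, Moments and Quadrature with Applications*. Princeton University Press

Hsu, D., A. Kontorovich, D. A. Levin, Y. Peres, C. Szepesvári and G. Wolfer (2019), Mixing Time Estimation in Reversible Markov Chains from a Single Sample Path. *Annals of Applied Probability* **29**, 2439–2480

Liu, J. S. (1996), Metropolized Independent Sampling with Comparisons to Rejection Sampling and Importance Sampling. *Statistics and Computing* **6**, 113–119

Lyons, T. J. and W. Zheng (1988), A Crossing Estimate for the Canonical Process on a Dirichlet Space and a Tightness Result. *Astérisque* **157–158**, 249–271

Paulin, D. (2015), Concentration Inequalities for Markov Chains by Marton Couplings and Spectral Methods. *Electronic Journal of Probability* **20**, no. 79

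Raftery, A. E. and S. M. Lewis (1992), How Many Iterations in the Gibbs Sampler? In J. M. Bernardo, J. O. Berger, A. P. Dawid and A. F. M. Smith (eds.), *Bayesian Statistics 4*, Oxford University Press

Raftery, A. E. and S. M. Lewis (1996), Implementing MCMC. In W. R. Gilks, S. Richardson and D. J. Spiegelhalter (eds.), *Markov Chain Monte Carlo in Practice*, Chapman and Hall

Talata, Z. (2013), Divergence Rates of Markov Order Estimators and their Application to Statistical Estimation of Stationary Ergodic Processes. *Bernoulli* **19**, 846–885
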